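# A Short Proof of Optimal Posted Pricing in Microtask Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zhang [2017] cast the pricing of microtasks under a budget as a multi-armed bandit problem and showed that their algorithm attains the Lai–Robbins regret lower bound. We give a short, self-contained proof for the same algorithm, with the same constant. The lower bound is one application of Jensen's inequality. The upper bound is a counting argument resting on one binomial estimate. The proof also improves an $O(\log\log N)$ error term to $O(1)$ and extends to the budgeted mechanism with an unbounded price range. One boundary case must be excluded from the original optimality claim, and we prove that the claim is false there.

## 1 Introduction

A requester with a fixed budget offers a price to each arriving worker and sees only whether the offer is accepted. Low prices attract too few workers, while high prices exhaust the budget. The best price lies where an unknown increasing acceptance curve crosses a known decreasing budget curve. Hu and Zhang [2017], henceforth HZ, designed a multi-armed bandit (MAB) algorithm that tracks this crossing. Their main result, Theorem 3, says that its regret matches the lower bound in their Theorem 2.

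The original proof depends on substantial outside results. The lower bound uses the theorem of Graves and Lai [1997] on controlled Markov chains, followed by a linear program solved as in [Combes and Proutiere, 2014]. The upper bound treats low and high estimates of the crossing separately, with five families of sets of rounds for the high estimates. It calls on a theorem of Agrawal *et al.* [1989] and on the KL-UCB analysis of Garivier and Cappé [2011], which rests on a self-normalized deviation inequality.

In this paper, we prove both bounds without these tools. In each round, the algorithm's estimates assert two inequalities about the acceptance curve. If an assertion is false, then at least every second time it is made, the algorithm either samples a misestimated price or relies on a wrong confidence bound. A single random series with finite mean bounds both kinds of round. The same series controls the error in the logarithmic term.

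The proof of the main result is in Section 5.1, where Theorems 2 and 3 keep the numbers they have in HZ. Sections 5.2 and 5.3 recover and sharpen HZ's bound for the mechanism. Section 5.4 treats the boundary case.

## 2 Related Work

Learning posted prices under a budget was studied by Badanidiyuru *et al.* [2012] and Singla and Krause [2013]. The model, algorithm and regret constant below are due to HZ, and we know of no other proof of their theorem. Their rule of returning periodically to the empirically best price resembles OSUB [Combes and Proutiere, 2014]. Saber *et al.* [2020] shorten the analysis of unimodal bandits by changing the algorithm, whereas we keep the algorithm fixed. Varude *et al.* [2025] obtain a similar lower bound for monotone threshold bandits, again through Graves and Lai. Bounded regret given suitable side information appears in [Bubeck *et al.*, 2013].

Several of our ingredients have earlier sources. Bounding the duration of a wrong confidence bound by the exponential of an empirical divergence is the technique of Honda and Takemura [2010], applied to KL-UCB by Honda [2019]. We evaluate that exponential by the method of types [Cover and Thomas, 2006]. The count in Theorem 6 is the usual one for KL-UCB. Our lower bound is a change of measure in the manner of Lai and Robbins [1985]. It uses the number of selections as the test variable, as in [Garivier *et al.*, 2019], and its Jensen step is the easy half of the Donsker–Varadhan formula. Sections 5.2 and 5.3 follow the plan of Singla and Krause and of HZ, including HZ's idea of probability decay. Our contribution is to reduce every error of the algorithm to one estimate.

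## 3 Model of Microtask Crowdsourcing

There are $N$ workers and a budget $B$. Each worker independently accepts a price $p$ with probability $F(p)$, where $F$ is unknown and nondecreasing. Accepted offers are paid, and the revenue is their number. For the available prices $0<p_1<\dots<p_K$, put
$$F_i=F(p_i),\qquad C_i=\frac{B}{Np_i},\qquad F_0=0,\qquad C_{K+1}=0 .$$
As in HZ, we let $N\to\infty$ with $B/N$ fixed, so the $C_i$ are constants. Implied constants may depend on the instance but not on $N$. We write
$$KL[x,y]=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},$$
with the usual limiting values and with $1/\infty=0$.

## 4 The Posted-Price Mechanism of Hu and Zhang

### 4.1 The MAB Problem

In round $n\le N$, an algorithm $\pi$ offers a price $p_{k(n)}$ and observes a Bernoulli signal $X_n$ with mean $F_{k(n)}$. The unobserved reward of $p_i$ is $\tilde U_i=\min\{F_i,C_i\}$, and the regret is
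$$R^\pi=\mathbb E\sum_{n\le N}\big(\max_i\tilde U_i-\tilde U_{k(n)}\big).$$
An algorithm is *uniformly good* if $R^\pi=O(\log N)$ for every $F$.

HZ distinguish two kinds of *possible optimal price* (POP). The price $p_k$ is POP-1 if $C_k>F_k\ge C_{k+1}$, and POP-2 if $F_k\ge C_k>F_{k-1}$. We also use the non-strict versions of these conditions:
$$C_j\ge F_j\ge C_{j+1},\tag{1}$$
$$F_j\ge C_j\ge F_{j-1}.\tag{2}$$
Let $k^*$ be the least $k$ with $F_k\ge C_{k+1}$.

**Theorem 1.** *The only POP is $p_{k^*}$. Every $p_j$ satisfying (1) or (2), and in particular $p_{k^*}$, is optimal.*

*Proof.* The price $p_k$ is a POP exactly when $F_k\ge C_{k+1}$ and $F_{k-1}<C_k$. Since $F_k-C_{k+1}$ is increasing, this means $k=k^*$. Under (1) or (2), we have $\tilde U_j\ge\max\{F_{j-1},C_{j+1}\}$. Lower prices earn at most $F_{j-1}$, and higher prices earn at most $C_{j+1}$. ∎

### 4.2 The MAB Algorithm

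Let $N_i(n)$ be the number of offers of $p_i$ before round $n$. Let $\mu_i(n)$ be the mean of their signals, or $1$ if there are none. The upper confidence bound is
$$b_i(n)=\max\{q\in[\mu_i(n),1]:N_i(n)\,KL[\mu_i(n),q]\le f(n)\},$$
where $f(n)=\log n+3\log\log n$. This expression is undefined or negative for $n\le2$, so we set $f(1)=f(2)=0$. Then $f$ is nondecreasing and $f(n)\ge\log(n/2)$. We also set $\mu_0=b_0=0$, since no price lies below $p_1$.

> **Algorithm 1 (OA-MAB).** In each round, find the least $j$ with $\mu_j\ge C_{j+1}$.
>
> - If $\mu_j<C_j$, give the round the *label* $(j,1)$ and offer $p_j$.
> - Otherwise, give it the label $(j,2)$. If this is an even-numbered occurrence of that label and $b_{j-1}\ge C_j$, offer $p_{j-1}$. If not, offer $p_j$.

Minimality gives $\mu_{j-1}<C_j$. Hence $p_j$ is the smallest POP computed from the estimates, as in HZ, and the label records its kind.

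### 4.3 The Mechanism

The mechanism OPPM uses the prices $p_i=i\delta$, where $\delta$ is the payment unit. While workers remain and the remaining budget $B_n$ exceeds $\delta$, it runs one round of Algorithm 1 with $K=\lfloor B_n/\delta\rfloor$. Its regret $R(N,B)$ is the expected revenue from always posting $p_{k^*}$, within the budget, minus its own expected revenue.

## 5 Theoretical Analysis

Call an instance *hard* if $p_{k^*}$ is POP-2 and $k^*\ge2$. For a hard instance, write
$$a=k^*-1,\qquad c^*=C_{k^*},\qquad \kappa=\frac{c^*-F_a}{KL[F_a,c^*]}.$$
For all other instances, put $\kappa=0$. A hard instance is *borderline* if $F_{k^*}=c^*<1$.

### 5.1 Optimality of the Algorithm

We begin with the lower bound.

**Theorem 2.** *If the instance is not borderline, every uniformly good algorithm $\pi$ satisfies $\liminf_{N\to\infty}R^\pi/\log N\ge\kappa$.*

*Proof.* We may assume $\kappa>0$, so that $F_a<c^*<F_{k^*}$. Choose $y\in(c^*,F_{k^*})$ and form $F'$ by raising $F_a$ to $y$. This preserves monotonicity. Under $F'$, the price $p_a$ earns more than $c^*$ and every other price earns at most $c^*$. Let $S$ count the offers of $p_a$, and put $Z=N+1-S$. Since $\pi$ is uniformly good, $\mathbb E'Z=O(\log N)$, where $\mathbb E'$ denotes expectation under $F'$.

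Let $\Lambda$ be the likelihood of the observed signals under $F'$ divided by their likelihood under $F$. Then $\mathbb E'Z\ge\mathbb E[Z\Lambda]$. Each offer of $p_a$ adds a term with conditional mean $-KL[F_a,y]$ to $\log\Lambda$, and other offers add nothing. Concavity on $0\le S\le N$ gives $\log Z\ge(1-S/N)\log(N+1)$. By Jensen's inequality,
$$\log\mathbb E'Z\ \ge\ \mathbb E\log Z+\mathbb E\log\Lambda\ \ge\ \log(N+1)-\Big(KL[F_a,y]+\frac{\log(N+1)}{N}\Big)\mathbb ES .$$
The left side is $o(\log N)$, so $\liminf\mathbb ES/\log N\ge1/KL[F_a,y]$. Now use $R^\pi\ge(c^*-F_a)\mathbb ES$ and let $y\downarrow c^*$. ∎

Let $\tilde R$ be the regret of Algorithm 1. The main result is the following.

**Theorem 3.** *On every instance, $\limsup_{N\to\infty}\tilde R/\log N\le\kappa$. If the instance is not hard, then $\tilde R=O(1)$. Consequently, on every instance that is not borderline,*
$$\lim_{N\to\infty}\frac{\tilde R}{\log N}=\kappa=\min_{\pi\text{ uniformly good}}\ \liminf_{N\to\infty}\frac{R^\pi}{\log N}.$$

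Call the label $(j,1)$ *valid* if (1) holds, and the label $(j,2)$ *valid* if (2) holds. In a round with a valid label, $p_j$ is optimal by Theorem 1. The only possible loss is then $C_j-F_{j-1}$, from offering $p_{j-1}$ under the label $(j,2)$. If this loss is positive, then $p_j$ is POP-2, so $j=k^*$ and the instance is hard. We call such a round a *probe*.

Let $M$ count the rounds with invalid labels, and let $T$ count the probes. No round loses more than $1$, so
$$\tilde R\le\mathbb EM+(c^*-F_a)\,\mathbb ET,\tag{3}$$
where the second term is present only for hard instances.

One estimate handles both terms. For a threshold $c>0$ with $c\ne F_i$, call round $n$ an *$(i,c)$-miss* if

- $c$ lies between $\mu_i(n)$ and $F_i$, endpoints included, and
- either $p_i$ is offered or $b_i(n)<c$.

We draw an independent infinite sequence of signals for each price in advance, and reveal its next entry whenever that price is offered.

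**Theorem 4.** *The number of $(i,c)$-misses is at most a random variable $Y_{i,c}$ that depends only on the signal sequence of $p_i$. For $c>1$ we may take $Y_{i,c}=0$. For $c\le1$,*
$$\mathbb EY_{i,c}\le3\,(1-e^{-d})^{-2},\qquad\text{where } d=KL[c,F_i]>0 .$$

*Proof.* There are no misses if $c>1$, so let $c\le1$. Let $m_s$ be the mean of the first $s$ signals of $p_i$, with $m_0=1$. Put $w_s=e^{s\,KL[m_s,c]}$ if $c$ lies between $m_s$ and $F_i$, and $w_s=0$ otherwise.

Consider the misses with $N_i(n)=s$. If there are any, then $w_s\ge1$. At most one of them offers $p_i$. In each of the others, $m_s\le b_i(n)<c$, so $\log w_s>f(n)\ge\log(n/2)$, that is, $n<2w_s$. There are therefore at most $3w_s$ such misses, and we take $Y_{i,c}=3\sum_{s\ge0}w_s$.

It suffices to show that $\mathbb Ew_s\le(s+1)e^{-sd}$. This is clear if $s=0$ or $F_i\in\{0,1\}$. Otherwise, each of the $s+1$ values $x$ of $m_s$ satisfies
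$$\Pr(m_s=x)=\binom{s}{sx}x^{sx}(1-x)^{s-sx}\,e^{-s\,KL[x,F_i]}\le e^{-s\,KL[x,F_i]}.$$
If $c$ lies between $x$ and $F_i$, then $KL[x,F_i]-KL[x,c]\ge d$. Indeed, for $c<1$ this difference is affine in $x$, negative at $F_i$ and equal to $d$ at $c$, while $c=1$ forces $x=c$. Thus each value $x$ contributes at most $e^{-sd}$ to $\mathbb Ew_s$. ∎

**Theorem 5.** *Each invalid label occurs at most $1+2Y_{i,c}$ times, with $(i,c)$ as in the table below. Hence $\mathbb EM=O(1)$.*

*Proof.* An invalid label violates one of its two inequalities. The estimates satisfy that inequality whenever the label occurs. This gives four cases.

| Label | At every occurrence | Occurrences that are misses | $(i,c)$ |
|---|---|---|---|
| $(j,1)$ | $\mu_j<C_j<F_j$ | all | $(j,C_j)$ |
| $(j,1)$ | $F_j<C_{j+1}\le\mu_j$ | all | $(j,C_{j+1})$ |
| $(j,2)$ | $F_j<C_j\le\mu_j$ | odd-numbered | $(j,C_j)$ |
| $(j,2)$ | $\mu_{j-1}<C_j<F_{j-1}$ | even-numbered | $(j-1,C_j)$ |

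In the first three rows, the listed occurrences offer $p_j$. In the last row, each of them offers $p_{j-1}$ or has $b_{j-1}<C_j$. So at least every second occurrence is a miss. Apply Theorem 4 and sum over the at most $2K$ invalid labels. ∎

**Theorem 6.** *On a hard instance, $\limsup_{N\to\infty}\mathbb ET/\log N\le1/KL[F_a,c^*]$.*

*Proof.* Fix $x\in(F_a,c^*)$. A probe with $\mu_a\ge x$ is an $(a,x)$-miss. Any other probe has $\mu_a<x<c^*\le b_a$, so $N_a\ge1$ and
$$N_a\,KL[x,c^*]\le N_a\,KL[\mu_a,b_a]\le f(N).$$
Every probe increases $N_a$. Hence $T\le Y_{a,x}+f(N)/KL[x,c^*]$. Take expectations, divide by $\log N$, and let $N\to\infty$ and then $x\downarrow F_a$. ∎

Substituting Theorems 5 and 6 into (3) gives both upper bounds in Theorem 3. In particular, Algorithm 1 is uniformly good, and Theorem 2 gives the equalities. This completes the proof of Theorem 3. ∎

### 5.2 Regret of the Mechanism

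In this subsection and the next, the prices are $p_i=i\delta$ for all $i\ge1$, and the optimal price is assumed to be unique. Then
$$\gamma:=F_{k^*}-C_{k^*+1}>0,$$
since otherwise $j=k^*+1$ would satisfy (2). HZ use the same strict inequality in the proof of their Theorem 6.

The *free run* is Algorithm 1 on this infinite grid for $N$ rounds, ignoring the remaining budget. Its label index $j(n)$ always exists, because untried prices have $\mu_i=1$ and $C_i\to0$. Theorems 1, 4 and 6, and the bound for each label in Theorem 5, apply unchanged. Let $M_j$ count the rounds of the free run with $j(n)=j$, and put
$$H=\sum_{j>k^*}\frac{j}{k^*}M_j .$$

**Theorem 7.** *With $k(n)$ denoting the choices of the free run,*
$$R(N,B)\le1+\mathbb EH+\mathbb E\sum_{n\le N}(F_{k^*}-F_{k(n)})^+ .$$

*Proof.* Let worker $n$ accept $p$ when $V_n\le F(p)$, where the $V_n$ are independent and uniform on $[0,1]$. This does not change the law of any run. If $A$ workers would accept $p_{k^*}$, then posting that price earns at most $\min\{A,B/p_{k^*}\}$.

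Let $U$ be the revenue of the mechanism. The mechanism agrees with the free run before the first round $\tau$ with $B_\tau\le p_{j(\tau)}$. If there is no such round, then $U\ge A-D$, where $D$ counts the rounds $n\le N$ with $F_{k(n)}<V_n\le F_{k^*}$. Otherwise, since $k(n)\le j(n)$,
$$B\le p_{j(\tau)}+\sum_{n<\tau}p_{k(n)}X_n\le p_{k^*}(1+U+H).$$
In both cases, $U\ge\min\{A,B/p_{k^*}\}-1-H-D$. Take expectations. ∎

### 5.3 Regret without a Price Range

**Theorem 8.** $\mathbb EH=O(1)$.

*Proof.* Put $q=e^{-2\gamma^2}$. For $i\ge k^*$, let $G_i$ be the event that some running mean $m_s$ of the signals of $p_i$ falls below $C_{i+1}$. Hoeffding's lemma states that $\mathbb Ee^{\lambda(F_i-X)}\le e^{\lambda^2/8}$ for such a signal $X$. Hence $\exp(4\gamma s(F_i-m_s)-2\gamma^2s)$ is a nonnegative supermartingale starting at $1$. It reaches $1/q$ on $G_i$, because $F_i-C_{i+1}\ge\gamma$. The maximal inequality gives $\Pr(G_i)\le q$.

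For $j>k^*$, a label with index $j$ can occur only if $G_{k^*},\dots,G_{j-2}$ all hold. The first and last rows of the table give
$$M_j\le\big(2+2Y_{j,C_j}+2Y_{j-1,C_j}\big)\prod_{i=k^*}^{j-2}\mathbf 1_{G_i}.$$
These factors depend on different signal sequences, so they are independent. By Theorem 4 and Pinsker's inequality $KL[x,y]\ge2(x-y)^2$, both $Y$ terms have mean at most $3(1-q)^{-2}$. Thus $\mathbb EM_j\le14(1-q)^{-2}q^{\,j-k^*-1}$, and $\sum_{j>k^*}j\,\mathbb EM_j$ is bounded uniformly in $N$. ∎

**Theorem 9.** *If the instance is not hard, then $R(N,B)\le O(1)$. If it is hard, then*
$$R(N,B)\le\Big(\frac{F_{k^*}-F_{k^*-1}}{KL[F_{k^*-1},C_{k^*}]}+o(1)\Big)\log N .$$

*Proof.* Since the optimal price is unique, every valid label has index $k^*$. A price below $p_{k^*}$ is therefore offered only in a probe, or under one of the finitely many invalid labels with index at most $k^*$. Apply Theorems 5–8. ∎

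This is Theorem 10 of HZ, with $O(1)$ in place of $O(\log\log N)$.

If $F_{k^*}\ne C_{k^*}$, the same bounds hold against the benchmark $\min\{NF_{k^*},B/p_{k^*}\}$. With $g=N|F_{k^*}-C_{k^*}|$, that benchmark exceeds $\mathbb E\min\{A,B/p_{k^*}\}$ by at most
$$\mathbb E\big(|A-\mathbb EA|-g\big)^+\le\frac{\operatorname{Var}A}{4g}=O(1).$$

### 5.4 The Borderline Case

HZ state their Theorems 2 and 3 without excluding borderline instances. We return to finite $K$ and show that the exclusion is necessary. Nothing above depends on this subsection.

**Theorem 10.** *On a borderline instance, some uniformly good algorithm has regret at most $2$, whereas $\tilde R/\log N\to\kappa>0$.*

*Proof of the First Claim.* Let $k$ be the optimal index of the given instance, and recall that $N$ is known to the requester. Offer $p_k$ until its running mean satisfies $|m_s-C_k|>\sqrt{(\log N)/s}$, and then switch to a fresh run of Algorithm 1. We use Hoeffding's inequality $\Pr(|m_s-F_k|\ge t)\le2e^{-2st^2}$.

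On any instance with $F_k=C_k$, the price $p_k$ is optimal. The probability of ever switching is at most $2/N$, so the regret is at most $2$.

On any instance with $h=|F_k-C_k|>0$, the probability of not having switched after $s\ge4h^{-2}\log N$ offers is at most $2e^{-sh^2/2}$. The expected wait is thus $O(\log N)$. By Theorem 3, the algorithm is uniformly good. ∎

*Proof of the Second Claim.* The optimal price is unique here, so $p_{k^*}$ is offered in all but at most $M+T$ rounds. Fix $\varepsilon\in(0,1/2)$ and put $L=N^{1-\varepsilon}$. By Theorems 5 and 6 and Markov's inequality, $M+T\le L$ with probability tending to $1$.

For i.i.d. centered steps with finite positive variance, the fraction of positive partial sums converges in distribution to the arcsine law, which has no atom at $0$ [Erdős and Kac, 1947]. Hence, also with probability tending to $1$, the running mean of $p_{k^*}$ exceeds $c^*$ for at least $8L$ values of $s\le N/2$.

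When both events hold and $N$ is large, the label $(k^*,2)$ occurs at least $7L$ times. Some even-numbered occurrence, in a round $n\ge L$, is then not a probe. In that round $b_a<c^*$, so
$$N_a\,KL[\mu_a,c^*]>(1-\varepsilon)\log N .$$
Since $KL[\cdot,c^*]$ is bounded, $N_a$ is at least a constant times $\log N$. The strong law of large numbers then gives $\mu_a\to F_a$ in probability. So, with probability tending to $1$, the price $p_a$ is offered at least $(1-2\varepsilon)\log N/KL[F_a,c^*]$ times. Letting $\varepsilon\downarrow0$ gives $\liminf\tilde R/\log N\ge\kappa$, and Theorem 3 gives the matching upper bound. ∎

## 6 Conclusion and Future Work

The optimality of HZ's algorithm follows from Jensen's inequality, one binomial estimate, and the fact that at least every second occurrence of an invalid label is a miss. The ratio $\tilde R/\log N$ tends to $\kappa$ on every instance, and this rate is optimal exactly when the instance is not borderline.

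We leave two questions open. The first is whether a small change to the algorithm makes it optimal on borderline instances as well. The second is whether Theorem 9, like Theorem 3, holds when two prices are optimal.
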